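# Lifting the Speed Limit of Wavelet Shrinkage Without Changing the Filter

Claude

*Autonomous unpublished manuscript*

Shrinkage in a wavelet basis with $M$ vanishing moments cannot recover even a sinusoid from $N$ noisy samples with mean squared error of smaller order than $N^{-2M/(2M+1)}$. The usual remedy for this "speed limit" is a longer filter. We show that the filter need not be changed. Our procedure, *SplitShrink*, passes at most $N^{1/(2M)}$ coarse wavelet coefficients through the same filter again, by a rule depending only on $N$ and $M$, and then applies *SureShrink*. It attains the minimax rate on every Besov norm ball with $1\le p,q\le\infty$ and $1/p<\sigma<\infty$. This holds for periodic functions with any finite orthogonal wavelet filter, and without periodicity for the Haar filter, where the extra work is $O(\sqrt N)$ operations. We also determine what remains of the limit. On periodic $L^2$ Sobolev balls of order $rM$, the asymptotic maximum risk is $(\Lambda+o(1))^r$ times the minimax risk as $r\to\infty$, where $\Lambda=\exp\{\pi^2/(12\log2)\}=3.2758\ldots$. At every nonconstant periodic analytic function, the risk is $N^{-1}\exp\{(\pi+o(1))\sqrt{\log_2N/(6M)}\}$. Neither exponent can be improved by shrinking toward zero in any wavelet packet basis of the filter, even one chosen from the data.

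KEY WORDS: Besov spaces; Haar transform; Minimax estimation; Partitions into distinct parts; Saturation; Stein unbiased risk estimate; Walsh functions; Wavelet packets.

## 1. INTRODUCTION

Consider the regression model

$$y_n=f(n/N)+z_n,\qquad n=0,\ldots,N-1,\tag{1}$$

where $N=2^J$ and the $z_n$ are iid $N(0,1)$. An estimate of $\mathbf f=(f(n/N))$ is judged by the risk $R(\hat{\mathbf f},\mathbf f)=N^{-1}E\|\hat{\mathbf f}-\mathbf f\|_2^2$. On a Besov ball of smoothness $\sigma>1/p$, the minimax risk has order $N^{-2\sigma/(2\sigma+1)}$.

Donoho and Johnstone (1995) proved that their wavelet thresholding method, *SureShrink*, attains this order without knowing the ball. Their theorem stops at a value of $\sigma$ determined by the wavelet, which they called a "speed limit." They noted that longer filters raise the limit, with a proportional increase in computing. Later refinements of the shrinkage rule (Cai and Zhou 2009; Johnstone and Silverman 2005; Zhang 2005) leave this restriction in place. The restriction is real: no rule that shrinks Haar coefficients toward zero estimates $\cos2\pi t$ at a rate better than $N^{-2/3}$.

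Is the filter responsible for the limit? In particular, how fast can one converge with orthogonal transforms built only from Haar's pairwise sums and differences?

There is a reason to expect more than $N^{-2/3}$. The Haar coefficients of a smooth $f$ at one level are nearly proportional to samples of $f'$. They form a smooth signal, which a second Haar transform can compress. Its coefficients in turn resemble samples of $f''$, and so on. But each repetition blurs spatial location, on which good performance for $p<2$ depends. The problem is to decide when to stop.

We find that one nonrandom stopping rule serves all degrees of smoothness. For a filter with $M$ vanishing moments, the results are as follows. Functions are periodic, except that item 1 needs no periodicity in the Haar case.

1. *No limit on the Besov scale.* In the resulting basis, *SureShrink* attains the minimax rate for all $p,q\in[1,\infty]$ and all $\sigma>1/p$ (Theorem 1).
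2. *A toll in place of the limit.* On $L^2$ Sobolev balls of order $\sigma=rM$, the short filter costs a factor $\Lambda^{r+o(r)}$ in the asymptotic constant, as $r\to\infty$. No packet shrinkage method pays less (Theorem 2).
3. *A limit beyond the Besov scale.* Nonconstant analytic functions are all estimated with risk $N^{-1}\exp\{(\pi+o(1))\sqrt{J/(6M)}\}$, and no packet shrinkage method is faster (Theorem 3).
4. *Sublinear cost.* For $p\ge2$, raising the limit to a given $\sigma_1>M$ takes $O(N^{\sigma_1/(M(2\sigma_1+1))})$ extra operations. A number of coefficients of this order must be altered (Theorem 4).

The stopping rule depends on $N$. In the Haar case we prove that it has to, if balls with $p<2$ are to be included (Theorem 5).

The closest earlier work is in numerical integration. Dick (2008, 2009) showed that the Walsh coefficients of smooth functions decay according to the positions of several leading binary digits of their index. That is the idea behind our coefficient bounds. Section 5.4 gives further comparisons.

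## 2. SPLITSHRINK

### 2.1 Wavelet Packets

Fix real filters $(h_n)$ and $(g_n)$, $0\le n<\ell$. For a vector $x$ of even length, with indices read cyclically, put

$$(Hx)_k=\sum_nh_nx_{2k+n},\qquad (Gx)_k=\sum_ng_nx_{2k+n}.$$

We assume that $x\mapsto(Hx,Gx)$ is orthogonal for every even length. The polynomials $h(\zeta)=2^{-1/2}\sum h_n\zeta^n$ and $g(\zeta)=2^{-1/2}\sum g_n\zeta^n$ then satisfy $|h|^2+|g|^2=1$ on the unit circle. We also assume that $g$ has a zero of exact order $M\ge1$ at $\zeta=1$. No smoothness of the associated wavelet is needed. The Haar filter has $h=(1+\zeta)/2$, $g=(1-\zeta)/2$, and $M=1$.

Call the operation on vectors of length $2^a$ *stage* $a$. For $A\subset\{j+1,\ldots,J\}$, the *node* $(A,j)$ consists of the $2^j$ coefficients obtained by performing stages $J,\ldots,j+1$, with $G$ at the stages in $A$ and $H$ at the others. For $j\ge1$, *splitting* $(A,j)$ replaces it by $(A,j-1)$ and $(A\cup\{j\},j-1)$.

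Any sequence of splits starting from $(\emptyset,J)$ yields an orthonormal basis, called a *packet basis* (Coifman and Wickerhauser 1992). We call its unsplit nodes *bands*.

### 2.2 The Stopping Rule

Let $\mathcal A$ be a family of finite sets of positive integers that contains $\emptyset$ and is closed under deletion of the smallest element. It defines a packet basis: split $(A,j)$ whenever $A\in\mathcal A$ and $j\ge1$. The family $\{\emptyset\}$ gives the wavelet basis. We use

$$\mathcal A_N=\Big\{A\subset\{1,\ldots,L\}:\sum_{a\in A}a\le L'\Big\},\qquad L=\Big\lfloor\frac J{2M}\Big\rfloor,\quad L'=\frac J{2M}+J^{3/4}.\tag{2}$$

Each $A\in\mathcal A_N$ contributes a band $(A,0)$ of length one. Every other band is of the form $(A,\min A-1)$, where $A\notin\mathcal A_N$ but $A\setminus\{\min A\}\in\mathcal A_N$. For these bands,

$$S(A):=M\sum_{a\in A}a>J/2.\tag{3}$$

The members of $\mathcal A_N$ are partitions into distinct parts. By (A.1) in the Appendix,

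$$\#\{\text{bands}\}\le(J+1)|\mathcal A_N|\le\exp\Big\{(\pi+o(1))\sqrt{J/(6M)}\Big\}=N^{o(1)}.\tag{4}$$

Fewer than $2^L\le N^{1/(2M)}$ wavelet coefficients are altered. Each nonempty $A\in\mathcal A_N$ calls for one more wavelet transform, of length $2^{\min A-1}$. The singletons cost $O(2^L)$ operations in all. The larger sets have $\min A\le L'/2$ and together cost at most $N^{1/(4M)+o(1)}$. The extra work is therefore $O(N^{1/(2M)})$.

Informally, the rule balances two requirements. A very smooth function has energy about $2^{-2S(A)}$ in band $A$, and (3) puts this below the noise variance $1/N$. A function of smoothness $\sigma$ is hardest to estimate near level $J/(2\sigma+1)$. There the rule permits only about $(\sigma+\frac12)/M$ applications of $G$, a number that does not grow with $N$. This preserves enough localization.

### 2.3 Thresholding

For $x\sim N(\mu,I_d)$, let $\hat\mu^*(x)$ be the hybrid rule of Donoho and Johnstone (1995, eq. 13). Write

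$$t_d=\sqrt{2\log d},\qquad\Gamma_d=d^{1/2}(\log_2d)^{3/2}.$$

If $\|x\|_2^2-d\le\Gamma_d$, the rule soft-thresholds at $t_d$. Otherwise it divides the coordinates into random halves and soft-thresholds each half at the point of $[0,t_d]$ that minimizes Stein's unbiased risk estimate on the other.

*Definition 1.* The *SplitShrink* estimate $\hat{\mathbf f}^*$ is obtained by expanding the data in the basis defined by (2), applying $\hat\mu^*$ to each band of length at least two, and inverting the transform. Bands of length one are left alone.

Our lower bounds apply to a much larger class.

*Definition 2.* A *shrinkage estimator* in an orthonormal basis multiplies each empirical coefficient by a number in $[0,1]$. A *packet shrinkage estimator* does so in some packet basis of the given filter. The multipliers and the choice of packet basis may depend arbitrarily on the data, and even on $f$.

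## 3. MAIN ADAPTIVITY RESULT

Let $B^\sigma_{p,q}(C)$ consist of the continuous functions with $\|f\|_p+|f|_{B^\sigma_{p,q}}\le C$. The norm is taken on the circle. For the Haar filter it may instead be taken on $[0,1]$, with no boundary conditions.

*Theorem 1.* Fix any filter as in Section 2.1. For all $p,q\in[1,\infty]$, all $C\in(0,\infty)$, and all $\sigma\in(1/p,\infty)$,

$$\sup_{B^\sigma_{p,q}(C)}R(\hat{\mathbf f}^*,\mathbf f)=O\big(N^{-2\sigma/(2\sigma+1)}\big),\qquad N\to\infty.\tag{5}$$

Thus the two-term Haar filter reaches every rate on this scale. The transform acts directly on the samples, is exactly orthogonal, and needs no boundary correction.

The proof has two ingredients, which we state next. All proofs are in the Appendix.

### 3.1 Packet Coefficients of Smooth Functions

Let $\theta^{A,j}$ be the coefficients of $N^{-1/2}\mathbf f$ at node $(A,j)$. They are observed in white noise of standard deviation $\varepsilon=N^{-1/2}$, and the loss is the sum of squared errors over the bands. Put

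$$\bar p=\min(p,2),\qquad s=\sigma+\tfrac12-1/\bar p.$$

Under the assumptions of Theorem 1,

$$\sigma-\tfrac12\le s\le\sigma<2s.\tag{6}$$

*Proposition 1.* Let $f$ belong to a ball as in Theorem 1. Let $1\le|A|\le r_0$, $j=\min A-1$, and $m=M|A|$.

(a) If $m>\sigma$, then, with $b=\max A-\min A$ and $\delta=\min(s/2,M)$,

$$\|\theta^{A,j}\|_{\bar p}\le c\,2^{-js-\delta b}.$$

(b) If $m\le\sigma$, then, with $x=(m-s)_+$ and $1/u=x+\frac12$,

$$\|\theta^{A,j}\|_u\le cJ\,2^{jx-S(A)}.$$

The factor $J$ may be omitted if $m<s$. The constant $c$ depends only on the filter, the ball, and $r_0$.

Part (a) says that a band with $M|A|>\sigma$ obeys the same bound as a level of a high-order wavelet transform. The extra factor $2^{-\delta b}$ lets us sum over bands of equal length without losing a logarithm.

### 3.2 Estimation Within a Single Band

Let $\rho(\mu)=E\|\hat\mu^*-\mu\|_2^2$, and let $\rho_t(\mu)$ be the corresponding risk of soft thresholding at a fixed $t$.

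*Proposition 2* (Donoho and Johnstone 1995, thm. 4). There is an absolute constant $c$ such that, for dyadic $d\ge2$ and all $\mu\in\mathbb R^d$:

(a) $\rho(\mu)\le\min_{0\le t\le t_d}\rho_t(\mu)+\rho_{t_d}(\mu)\,1\{\|\mu\|_2^2\le3\Gamma_d\}+c\,\Gamma_d$;

(b) $\rho(\mu)\le\rho_{t_d}(\mu)+c$ whenever $\|\mu\|_2^2\le\Gamma_d/3$.

We combine this with the standard bound (Donoho and Johnstone 1994a)

$$\rho_t(\mu)\le de^{-t^2/2}+\sum_k\min(\mu_k^2,1+t^2).\tag{7}$$

In particular, $\rho_{t_d}(\mu)\le1+\|\mu\|_2^2$, so part (a) gives

$$\rho(\mu)\le\min_{t\le t_d}\rho_t(\mu)+c\,\Gamma_d.\tag{8}$$

Note that $\rho_0=d$ and $\Gamma_d\le cd$. Using (b) when $\|\mu\|_2^2\le\Gamma_d/3$ and (8) otherwise, we get

$$\rho(\mu)\le c\{1+\min(d,\|\mu\|_2^2)\}.\tag{9}$$

The constants are again absolute, and (9) also holds for the unshrunk bands of length one.

## 4. WHAT REMAINS OF THE SPEED LIMIT

### 4.1 A Toll for Additional Smoothness

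Since the rates in Theorem 1 do not depend on $M$, we look for the benefit of a long filter in the constants.

Let $W^\sigma(C)$ be the class of periodic functions with $\|f^{(\sigma)}\|_2\le C$, and put $n_*=(C^2N)^{1/(2\sigma+1)}$. The minimax risk is asymptotic to $P_\sigma n_*/N$, where Pinsker's constant $P_\sigma$ tends to $1/\pi$ as $\sigma\to\infty$ (Nussbaum 1985; Pinsker 1980). For $\sigma=rM$, with $r$ a positive integer, define

$$K_r^+=\limsup_{N\to\infty}\frac N{n_*}\sup_{W^\sigma(C)}R(\hat{\mathbf f}^*,\mathbf f),\qquad K_r^-=\liminf_{N\to\infty}\frac N{n_*}\inf_{\hat{\mathbf f}}\sup_{W^\sigma(C)}R(\hat{\mathbf f},\mathbf f),$$

where the infimum is over packet shrinkage estimators.

*Theorem 2.* Let $\Lambda=\exp\{\pi^2/(12\log2)\}$. For a fixed filter and any $C>0$,

$$\Lambda^{r-o(r)}\le K_r^-\le K_r^+\le c\,r\Lambda^r,\qquad r\to\infty,$$

where $c$ depends only on the filter.

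On the exponential scale, every further $M$ derivatives cost a factor $3.2758\ldots$ in efficiency. The factor is the same for all filters, and a search for the best packet basis cannot reduce it. The number $\Lambda$ is also Lévy's constant in the theory of continued fractions. Here it comes from counting partitions.

### 4.2 Analytic Functions

*Theorem 3.* Let $f$ be periodic and nonconstant. Suppose that $\|f^{(n)}\|_\infty\le K^{n+1}(n!)^\gamma$ for some $K,\gamma\ge1$ and all $n$, as is the case for real analytic $f$. Then

$$\log\{N\cdot R(\hat{\mathbf f}^*,\mathbf f)\}\sim\pi\sqrt{\frac{\log_2N}{6M}},\qquad N\to\infty.\tag{10}$$

The same formula holds for the infimum of $R(\hat{\mathbf f},\mathbf f)$ over packet shrinkage estimators.

This limit does belong to the filter. It holds at each such function, so a single sinusoid is no easier, on the scale of (10), than any other analytic signal. The risk is nevertheless $O(N^{-1+\eta})$ for every $\eta>0$, which is why no Besov rate detects it.

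## 5. DISCUSSION

### 5.1 The Amount of Extra Computing

Lengthening the filter adds work proportional to $N$. Splitting is much cheaper, and the number of coefficients that it alters is of the smallest possible order.

*Theorem 4.* Let $\sigma_1>M$ and $n_1=N^{\sigma_1/(M(2\sigma_1+1))}$.

(a) Replace $L$ in (2) by $\lfloor\log_2n_1\rfloor$, keeping $L'$. The transform then takes $O(n_1)$ operations beyond the wavelet transform, and (5) holds whenever $p\ge2$ and $1/p<\sigma\le\sigma_1$.

(b) Suppose that a nonrandom orthonormal basis shares all but $n$ vectors with the wavelet basis. If a shrinkage estimator in that basis has risk $O(N^{-2\sigma_1/(2\sigma_1+1)})$ at $\cos2\pi t$, then $\liminf n/n_1>0$.

### 5.2 Stopping Rules That Ignore the Sample Size

A family $\mathcal A$ that does not depend on $N$ can be used at every sample size. Such a family can give an arbitrarily high speed limit. For the Haar filter, it cannot remove the limit and remain rate optimal when $p<2$.

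*Theorem 5.* (a) Use $\mathcal A=\{A:|A|<r\}$ in Definition 1. Then (5) holds for all $p,q\in[1,\infty]$ and $1/p<\sigma<rM$. Every shrinkage estimator in this basis has risk at least $cN^{-2rM/(2rM+1)}$ at $\cos2\pi t$ for large $N$.

(b) Take the Haar filter and any family $\mathcal A$ independent of $N$. Suppose that some shrinkage estimator in the resulting bases has risk at most $N^{-1+o(1)}$ at $\cos2\pi t$. Then, for $1\le p<2$ and $\sigma>1/p$, every shrinkage estimator in these bases satisfies

$$N^{2\sigma/(2\sigma+1)}\sup_{B^\sigma_{p,q}(C)}R(\hat{\mathbf f},\mathbf f)\to\infty.$$

The case $r=1$ of (a) is the ordinary speed limit.

### 5.3 Limitations

The results are asymptotic, and we make no claim about performance at moderate $N$. Theorem 2 gives a reason to prefer long filters for very smooth signals. We estimate function values only, and assert nothing about derivatives of the reconstruction. The noise level is taken as known. Finally, Theorem 1 bounds the full Besov norm, whereas Donoho and Johnstone bounded a seminorm. On the interval this matters, because the finest Haar levels do not annihilate nonconstant polynomials.

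### 5.4 Other Literature

- Rate adaptation over an unbounded range of smoothness is possible by other means. Examples are Meyer's wavelets, whose filters are infinite (Meyer 1992), and selection among piecewise polynomials of all degrees (Barron, Birgé, and Massart 1999). Our subject is what one fixed finite filter can do.
- Averaging over shifts (Coifman and Donoho 1995) improves approximation with a given filter, but gives up orthogonality.
- Yoshiki (2017) expressed Walsh coefficients through dyadic differences, and Lemma 1 below is a local version of this for general filters. Baldeaux, Dick, and Kritzer (2009) applied Dick's bounds to linear approximation. Related counts of digit patterns occur in the integration of infinitely differentiable functions (Suzuki 2017). These works use the full Walsh basis, which the proof of Theorem 5(b) shows to be suboptimal for shrinkage when $p<2$.
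- Ali and Nouy (2023) showed that tensor networks on binary digits approximate functions of any Besov smoothness at nearly optimal rates with a fixed local polynomial degree. Their approximants are not expansions in a prescribed orthonormal basis.
- Donoho and Johnstone (1994b) showed how to mimic the best basis in a library to within a logarithmic factor. Theorems 2 and 3 evaluate what the packet library can deliver on smooth functions.

We know of no earlier counterpart to the stopping rule (2) or to the sharp exponents in Theorems 2 and 3.

## 6. CONCLUSION

The speed limit of *SureShrink* comes from applying the high-pass filter only once. A modest amount of further splitting, fixed in advance of the data, removes the limit from the Besov scale in the range $p,q\ge1$, $\sigma>1/p$. The order of the filter continues to govern the constants and the risk at analytic functions. In both cases its effect is determined by counting partitions into distinct parts.

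## APPENDIX: PROOFS OF THEOREMS 1–5

We collect some tools and then take the theorems in order. The letter $c$ denotes positive constants that may change between occurrences, and $N$ is always taken sufficiently large. We write $\mu=\theta/\varepsilon$ for coefficients in noise units.

### Partitions

Summing over all finite sets of positive integers gives, for $v>0$,

$$\sum_Ae^{-v\sum_{a\in A}a}=\prod_{a\ge1}(1+e^{-va})\le\exp\int_0^\infty\log(1+e^{-vx})\,dx=e^{\pi^2/(12v)}.\tag{A.1}$$

Optimizing over $v$ shows that at most $e^{\pi\sqrt{x/3}}$ sets have sum at most $x$. Each such set has at most $\sqrt{2x}$ elements. In the other direction, the number $Q(n)$ of sets with sum exactly $n$ satisfies (Hardy and Ramanujan 1918)

$$\log Q(n)\sim\pi\sqrt{n/3}.\tag{A.2}$$

### Preparatory Lemmas

Regard $f$ as a function on $\mathbb R$, by periodic extension. For the Haar filter no index wraps around, so any extension will do. Let $(T_af)(t)=f(t+2^{-a})$. Induction on the stages gives

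$$\theta^{A,j}_k=2^{-j/2}(P_{A,j}f)(k2^{-j}),\qquad P_{A,j}=\prod_{a\in A}g(T_a)\prod_{j<a\le J,\ a\notin A}h(T_a).\tag{A.3}$$

*Lemma 1.* Let $A'\subset A$, $\Delta_{A'}=\prod_{a\in A'}(1-T_a)^M$, and $I_{jk}=[k2^{-j},(k+\ell)2^{-j})$. Then

$$|\theta_k^{A,j}|^2\le c^{|A'|}N^{-1}\sum_{n/N\in I_{jk}}|\Delta_{A'}f(n/N)|^2.\tag{A.4}$$

If $f$ is periodic, $A\ne\emptyset$, and $m=M|A|$, then

$$\|\theta^{A,j}\|_2^2\le c^{|A|}2^{-2S(A)}\|f^{(m)}\|_2^2.\tag{A.5}$$

Here $c$ depends only on the filter.

*Proof.* Write $g(\zeta)=(1-\zeta)^M\tilde g(\zeta)$. The factors in (A.3) commute. Hence $\theta^{A,j}$ is obtained by passing the sequence $N^{-1/2}\Delta_{A'}f(n/N)$ through the same stages, with $\tilde g$ in place of $g$ at the stages in $A'$. On $\ell_2(\mathbb Z)$ the unaltered stages have norm one, and the altered stages have norm at most $c$. Output $k$ depends only on inputs located in $I_{jk}$. This proves (A.4).

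Next,

$$\Delta_Af(t)=\pm2^{-S(A)}\int f^{(m)}(t+x)\beta(x)\,dx,$$

where $\beta$ is a convolution of uniform densities on the intervals $[0,2^{-a}]$, $a\in A$. Their lengths are multiples of $1/N$, so $N^{-1}\sum_{n\in\mathbb Z}\beta(x-n/N)=1$ almost everywhere. Jensen's inequality gives

$$N^{-1}\sum_{n=0}^{N-1}|\Delta_Af(n/N)|^2\le2^{-2S(A)}\|f^{(m)}\|_2^2.$$

The intervals $I_{jk}$ cover the circle $\ell$ times, so summing (A.4) gives (A.5). ∎

The operator $P_{A,j}$ shifts the phase of a sinusoid of frequency $\nu$ and multiplies its amplitude by a number $V_{A,j}(\nu)\ge0$. Because $|h|^2+|g|^2=1$, the value of $V^2$ at a node is the sum of its values at the two children.

*Lemma 2.* There is a finite set $Z\subset(0,\frac12]$ with the following property. If $\nu2^{-j}\in(0,\frac12]$ is at distance at least $\kappa>0$ from $Z$, then

$$V_{A,j}(\nu)\ge c^{|A|+1}\prod_{a\in A}(\nu2^{-a})^M,$$

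where $c$ depends only on $\kappa$ and the filter.

*Proof.* Put $\xi=\nu2^{-j}$. Stage $j+b$ contributes $|h|$ or $|g|$ evaluated at angle $2\pi\xi2^{-b}$. For $b$ beyond some fixed $b_0$, we have $|g|\ge c(\xi2^{-b})^M$ and $|h|^2\ge1-c4^{-b}\ge\frac12$. The product of these factors $|h|$ is therefore bounded below.

For $b\le b_0$, the functions $|h|$ and $|g|/(\xi2^{-b})^M$ of $\xi$ extend continuously to $[0,\frac12]$, are positive at zero, and have finitely many zeros. Let $Z$ be the set of those zeros. ∎

Put $U(\theta)=\sum_k\min(\theta_k^2,\varepsilon^2)$.

*Lemma 3.* Let $\hat\theta_k=\alpha_k(\theta_k+\varepsilon z_k)$, with arbitrary $\alpha_k\in[0,1]$. Then

$$|\hat\theta_k-\theta_k|\ge\min\{|\theta_k|,\ \varepsilon(-z_k\operatorname{sgn}\theta_k)_+\}.\tag{A.6}$$

For fixed $\theta$ and iid standard normal $z_k$, the risk is at least $U(\theta)/7$. Outside an event of probability at most $\exp\{-U(\theta)/(60\varepsilon^2)\}$, the loss is at least $U(\theta)/20$ for all choices of the $\alpha_k$.

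*Proof.* If $\theta_k>0$, then $\hat\theta_k\le(\theta_k+\varepsilon z_k)_+$. This and its mirror image give (A.6). The loss is therefore at least

$$\sum_k\min(\theta_k^2,\varepsilon^2)\,1\{z_k\operatorname{sgn}\theta_k\le-1\}.$$

The terms are independent and lie in $[0,\varepsilon^2]$, and their sum has mean $\Phi(-1)U(\theta)\ge.15\,U(\theta)$. Apply Chernoff's lower tail bound at half the mean. ∎

### Proof of Proposition 1

Extend $f$ to a compactly supported function on $\mathbb R$, with Besov norm at most $cC$, without changing the values used in (A.3). Expand it in compactly supported wavelets of regularity greater than $\max(\sigma,Mr_0)$. These wavelets are used only in the proof. We obtain $f=\sum_{i\ge0}f_i$, where $f_i$ has $O(2^i)$ coefficients $\lambda_{ik}$, the scaling function terms are included in $f_0$, and

$$\|\lambda_i\|_p\le c\,2^{-i(\sigma+1/2-1/p)}$$

(Meyer 1992; Triebel 1983). The series converges uniformly because $\sigma>1/p$. Using Hölder's inequality if $p>2$, we have $\|\lambda_i\|_{\bar p}\le c2^{-is}$.

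We claim that, for $\bar p\le u\le2$,

$$\|\theta^{A,j}\|_u\le c\sum_{i=0}^J2^{-is}\,2^{(j-i)_+(1/u-1/2)}\,\Pi_i,\qquad\Pi_i=\prod_{a\in A}2^{-M(a-i)_+}.\tag{A.7}$$

For $i\le J$, take $A'=\{a\in A:a>i\}$. Bounding differences by derivatives gives

$$|\Delta_{A'}f_i(t)|\le c\,\Pi_i2^{i/2}\sum_{|k'-2^it|\le c}|\lambda_{ik'}|.$$

By (A.4), the square of the $k$th packet coefficient of $f_i$ is at most $c\,\Pi_i^22^{-(j-i)_+}\sum\lambda_{ik'}^2$. The sum is over those $k'$ for which $k'2^{-i}$ is within $c2^{-i}$ of $I_{jk}$. Each $k'$ occurs for at most $c2^{(j-i)_+}$ values of $k$. Raising to the power $u/2\le1$ and summing over $k$ gives the $i$th term of (A.7).

For $i>J$, each wavelet meets $O(1)$ sample points. The samples of $f_i$ thus have $\ell_p$ norm at most $c2^{-i(\sigma-1/p)}$. It follows that the samples of $N^{-1/2}\sum_{i>J}f_i$ have $\ell_{\bar p}$ norm at most $c2^{-Js}$. By (A.4) with $A'=\emptyset$, their contribution is at most a constant times the term $i=J$. This proves (A.7).

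For (a), take $u=\bar p$, so that $1/u-\frac12=\sigma-s$. A term with $i\le j$ equals

$$2^{-js}\,2^{-(S(A)-mj)}\,2^{-(j-i)(m-\sigma)},$$

and $S(A)-mj\ge Mb$. A term with $i>j$ is at most

$$2^{-is-M(\max A-i)_+}\le2^{-js-\delta b}\,2^{-(i-j)s/2}.$$

Both sums are geometric.

For (b), the stated $u$ lies in $[\bar p,2]$ because $x\le\sigma-s$. A term with $i\le j$ equals $2^{jx-S(A)}2^{i(m-s-x)}$. This is at most $2^{jx-S(A)}$, and it decreases geometrically in $i$ when $m<s$.

For $i>j$, omit the smallest element of $A$ from $\Pi_i$ and use $(a-i)_+\ge a-i$ for the others. The term is then at most

$$2^{-S(A)+M(j+1)-i(s-m+M)}.$$

By (6), $s-m+M\ge\frac12$. These terms therefore sum to at most $c2^{j(m-s)-S(A)}\le c2^{jx-S(A)}$. ∎

### Proof of Theorem 1

Put $j_*=J/(2\sigma+1)$. We must show that the band risks $\rho(\mu)$ sum to $O(2^{j_*})$. By (4), any contribution bounded by $2^{j_*}N^{-c}$ per band is negligible.

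By (9), the bands with $j<j_*/2$ are negligible. Each remaining band has $(|A|-1)j\le L'$. Hence $|A|\le r_0$ for a constant $r_0$, and Proposition 1 applies.

If $m\le s$, then Proposition 1(b) and (3) give $\|\mu\|_2^2\le cJ^2$. By (9), these bands are negligible too.

Suppose from now on that $m>s$. Since $S(A)\ge mj$, either part of Proposition 1 gives

$$\|\mu\|_2^2\le cJ^2N2^{-2js}.$$

By (6), we can choose $\beta\in(1,2)$ with $\beta(2s+\frac12)>2\sigma+1$. For $j>\beta j_*$ the last display is below $\Gamma_d/3$, where $d=2^j$, so Proposition 2(b) applies. For $j\le\beta j_*$ the remainder $c\Gamma_d$ in (8) is negligible. It remains to sum

$$\min_{t\le t_d}\rho_t(\mu)\quad(j\le\beta j_*),\qquad\qquad\rho_{t_d}(\mu)\quad(j>\beta j_*).\tag{A.8}$$

*Bands with $s<m\le\sigma$.* Here $x=m-s\in(0,\frac12]$. From $j\le S(A)/m$ and (3), we get $J/2+jx-S(A)\le Jx/(2m)$. By (7) and Proposition 1(b), both quantities in (A.8) are at most

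$$1+cJ\|\mu\|_u^u\le cJ^3N^{x/(m(2x+1))}.$$

By (6), $2\sigma+1\le2(m-x+1)$, so

$$x(2\sigma+1)\le2xm+2x(1-x)<m(2x+1).$$

The exponent of $N$ is thus less than $1/(2\sigma+1)$. Only finitely many $m$ occur, so these bands are negligible.

*Bands with $m>\sigma$.* Let $\eta=d^{-1/\bar p}\|\mu\|_{\bar p}$. Proposition 1(a) gives

$$\eta\le c\,2^{-(\sigma+1/2)(j-j_*)-\delta b}.$$

Note that $\bar p(\sigma+\frac12)=1+\bar ps$. For $j>\beta j_*$, (7) gives

$$\rho_{t_d}(\mu)\le1+cJd\eta^{\bar p}\le1+cJ2^{j_*}2^{-\bar ps(j-j_*)},$$

which is negligible.

For $j\le\beta j_*$, fix $p_1<\bar p$ with $p_1(\sigma+\frac12)>1$. Take $t=0$ if $\eta\ge1$, and otherwise take $t^2=\min(2\log\eta^{-\bar p},t_d^2)$. By (7),

$$\min_{t\le t_d}\rho_t(\mu)\le1+c\,d\min(1,\eta^{p_1}).$$

The terms equal to 1 are negligible. At most $(b+2)^{r_0}$ bands have given values of $j$ and $b$. Summing over $b$ and then over $j$, we obtain at most

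$$c\sum_{j\le j_*}2^j(1+j_*-j)^{r_0+1}+c\sum_{j>j_*}2^j\,2^{-p_1(\sigma+1/2)(j-j_*)}=O(2^{j_*}).\qquad∎$$

### Proof of Theorem 2

In this proof, constants $c$ do not depend on $r$ or $C$. We let $N\to\infty$ with $r$ fixed.

*Upper bound.* Consider a band of length at least two with $|A|<r$. Periodicity gives $\|f^{(M|A|)}\|_2\le C$. By (A.5) and (3), $\|\mu\|_2^2$ stays bounded as $N\to\infty$.

A band with $|A|\ge r$ lies at or below the node $(A',\min A'-1)$, where $A'$ consists of the $r$ largest elements of $A$. Lengths and energies both add under splitting. Hence (4) and (9) give

$$N\cdot R(\hat{\mathbf f}^*,\mathbf f)\le N^{o(1)}+c\sum_j\ \sum_{|A|=r,\ \min A=j+1}\min(2^j,\|\mu^{A,j}\|_2^2).\tag{A.9}$$

Put $w=\log_2n_*-j$. By (A.5),

$$2^{-j}\|\mu^{A,j}\|_2^2\le c^r\,2^{(2\sigma+1)w}\,2^{-2M\sum_{a\in A}(a-j)}.$$

Use $\min(1,X)\le X^\lambda$, valid for $0<\lambda\le1$, and then (A.1). The inner sum in (A.9) is at most

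$$n_*\,c^{\lambda r}\,2^{\{\lambda(2\sigma+1)-1\}w}\exp\Big\{\frac{\pi^2}{24M\lambda\log2}\Big\}.$$

Let $\delta=1/(2\sigma+1)$. Choose $\lambda=\delta(1-\delta)$ when $w\ge0$, and $\lambda=\delta(1+\delta)$ when $w<0$. In both cases $\lambda r\le1$ and $1/\lambda=2rM+O(1)$. The last display is therefore at most $c\,n_*\Lambda^r2^{-\delta|w|}$. Summing over $j$ gives $K_r^+\le cr\Lambda^r$.

*Lower bound.* We construct a random signal that is well above the noise in many nodes at once. Put

$$w=\Big\lfloor\frac{\pi^2r}{12\log^22}\Big\rfloor,\qquad j=\lfloor\log_2n_*\rfloor-w,\qquad d=2^j,\qquad n=\lfloor rw-r^{3/2}\rfloor.$$

Call the $Q(n)$ nodes $(A,j)$ with $\sum_{a\in A}(a-j)=n$ *marked*. They have $|A|=O(r)$.

Now let $\delta>0$ be an absolute constant, so small that

$$P\{\operatorname{Bin}(d,\Phi(-\delta))<3\delta d\}\le1.9^{-d}\tag{A.10}$$

for large $d$. This is possible because the exponential rate tends to $\log2$ as $\delta\to0$.

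Let $F$ be the set of integers $\nu\in(0,d/2)$ for which $\nu/d$ is at distance at least $\kappa$ from $Z\cup\{0\}$. Fix $\kappa$ so that $2|F|\ge(1-\delta)d$ for large $d$. With iid standard normal $\xi_\nu$ and $\xi'_\nu$, set

$$f(t)=\tau\sqrt2\sum_{\nu\in F}(\xi_\nu\cos2\pi\nu t+\xi'_\nu\sin2\pi\nu t),\qquad\tau^2=\frac{C^2}{2d(\pi d)^{2\sigma}}.$$

Then $P\{f\in W^\sigma(C)\}\to1$, and $\tau/\varepsilon\ge c^r2^{\sigma w}$.

At any node of length at least $d$ there is no aliasing. The coefficient vector is Gaussian, and its covariance has eigenvalue $\tau^2V(\nu)^2$ on the plane of sinusoids of frequency $\nu\in F$. At a marked node, Lemma 2 gives

$$\tau V(\nu)/\varepsilon\ge c^r2^{M(rw-n)}\ge c^r2^{Mr^{3/2}}.$$

For large $r$, this exceeds $T=10^{1/\delta}$.

In any packet basis, a marked node either is a union of bands or lies strictly below a single band. We show that, with probability tending to one and simultaneously for all bases, each marked node accounts for a loss of at least $cd\varepsilon^2$.

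*(i) The marked node is a union of bands.* The number $b_j$ of packet bases of a node of length $2^j$ satisfies $b_{j+1}=b_j^2+1$ and $b_2=5$. Hence $b_j+1\le6^{d/4}<1.6^d$.

Fix one of these bases and a set $E$ of $\lceil2\delta d\rceil$ coordinates. By interlacing, the covariance of $\theta_E$ has at least $\delta d$ eigenvalues of size at least $T^2\varepsilon^2$. Thus

$$P\{|\theta_k|\le\varepsilon\text{ for all }k\in E\}\le e^{d/2}\,\mathrm E\,e^{-\|\theta_E\|_2^2/(2\varepsilon^2)}\le e^{d/2}10^{-d}.$$

Since $2\cdot1.6\cdot e^{1/2}<10$, a union bound shows that, with probability $1-o(1)$, every basis has fewer than $2\delta d$ coordinates with $|\theta_k|\le\varepsilon$.

Condition on $f$. By (A.10) and a second union bound, with probability $1-o(1)$ every basis also has at least $3\delta d$ coordinates with $z_k\operatorname{sgn}\theta_k\le-\delta$, where we take $\operatorname{sgn}0=1$. By (A.6), the loss in the node is then at least $\delta^3d\varepsilon^2$.

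*(ii) A band lies strictly above $k\ge1$ marked nodes.* Its length $d'$ is at least $kd$. Since $V^2$ adds over descendants, its covariance eigenvalues on $F$ are at least $k\varepsilon^2$. Write $\theta=\theta'+\theta''$ with independent Gaussian summands, where $\theta'$ has eigenvalue exactly $k\varepsilon^2$ on $F$ and zero elsewhere. Each coordinate of $\theta'$ has variance $v=2|F|k\varepsilon^2/d'\le\varepsilon^2$.

Conditionally on $\theta''$, we have $P\{|\theta_l|\ge\sqrt v\}\ge2\Phi(-1)$ for each coordinate $l$. So $U(\theta)$ has conditional mean at least $cd'v\ge ckd\varepsilon^2$. Also, $U(\theta)^{1/2}$ is a $\sqrt k\,\varepsilon$-Lipschitz function of the standard normal variables that generate $\theta'$. Gaussian concentration gives $U(\theta)\ge ckd\varepsilon^2$ outside an event of probability $e^{-cd}$.

By Lemma 3, the loss in the band is at least $ckd\varepsilon^2$ outside an event of probability $2e^{-cd}$. There are at most $JQ(n)$ nodes of this kind, and $d$ grows like a power of $N$. The bound therefore holds for all of them with probability $1-o(1)$.

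Combining (i) and (ii), there is an $f\in W^\sigma(C)$ at which, with probability at least $\frac12$, every packet shrinkage estimator has loss at least $cQ(n)d\varepsilon^2$. Thus $K_r^-\ge cQ(n)2^{-w}$. By (A.2),

$$\log Q(n)-w\log2=\frac{\pi^2r}{6\log2}-\frac{\pi^2r}{12\log2}+o(r)=r\log\Lambda+o(r).\qquad∎$$

### Proof of Theorem 3

*Upper bound.* Consider the bands of length at least two. If $|A|=1$, then $\|\mu\|_2^2=O(1)$ by (A.5) and (3). Otherwise $S(A)>J/2+J^{3/4}$ and $|A|\le1+\sqrt{2L'}$, and (A.5) gives

$$\|\mu\|_2^2\le2^{-2J^{3/4}}\exp\{O(\sqrt J\log J)\}=o(1).$$

By (9), every band has risk $O(1)$ in noise units. The upper bound now follows from (4).

*Lower bound.* Integration by parts shows that the Fourier coefficients of $f$ are $O(\exp\{-c|\nu|^{1/\gamma}\})$. Hence the Fourier partial sum of degree $D=\lceil J^{2\gamma}\rceil$ is uniformly within $N^{-2}$ of $f$. Its packet coefficients $\bar\theta$ satisfy $\|\theta-\bar\theta\|_2\le N^{-2}$ at every node.

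Put $j_0=\lceil J^{1/3}\rceil$, so that $2^{j_0}>2D$. For $j\ge j_0$, formula (A.3) expresses $\bar\theta^{A,j}$ as unaliased samples of a trigonometric polynomial of degree at most $D$. Fix $\nu_0\ge1$ at which $f$ has a nonzero Fourier coefficient. Parseval's identity and the Cauchy–Schwarz inequality give

$$\|\bar\theta^{A,j}\|_2\ge cV_{A,j}(\nu_0),\qquad\|\bar\theta^{A,j}\|_\infty^2\le(2D+1)2^{-j}\|\bar\theta^{A,j}\|_2^2.\tag{A.11}$$

This time mark the nodes $(A,j_0)$ with $S(A)\le J/2-J^{3/4}$. Let $n=\lfloor(J/2-J^{3/4})/M\rfloor$. A set with sum $n$ is determined by its elements above $j_0$ together with a subset of $\{1,\ldots,j_0\}$. By (A.2),

$$\#\{\text{marked nodes}\}\ge2^{-j_0}Q(n)=\exp\Big\{(\pi+o(1))\sqrt{J/(6M)}\Big\}.\tag{A.12}$$

A marked node has $|A|\le\sqrt J$. Lemma 2 and (A.11) then give

$$\|\mu\|_2\ge2^{J^{3/4}-O(\sqrt J)}\ge4^{j_0}.$$

*(i) The marked node is a union of bands.* Let $\mathcal E_A$ be the event that $\|\mu+z\|_2\le\|\mu\|_2-1$ in this node. It does not depend on the basis. It occurs whenever $\langle z,\mu\rangle\le-2\|\mu\|_2$ and $\|z\|_2^2\le2\|\mu\|_2$, so $P(\mathcal E_A)\ge\Phi(-2)-2^{-j_0}$. Shrinkage cannot increase the norm. On $\mathcal E_A$, the loss in the node is therefore at least $\varepsilon^2$.

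*(ii) A band of length $2^j$ lies strictly above $k\ge1$ marked nodes.* Then $2^j\ge k2^{j_0}$ and $\|\theta\|_2^2\ge k16^{j_0}\varepsilon^2$. In particular, $2^{-j/2}\|\theta\|_2\ge N^{-1}$, so (A.11) gives $\|\theta\|_\infty^2\le12D2^{-j}\|\theta\|_2^2$. Hence

$$U(\theta)\ge\|\theta\|_2^2\min\Big(1,\frac{\varepsilon^2}{\|\theta\|_\infty^2}\Big)\ge\frac{k2^{j_0}\varepsilon^2}{12D}\ge kJ^2\varepsilon^2.$$

There are fewer than $2N$ nodes. By Lemma 3, outside one event of probability at most $2Ne^{-J^2/60}$, every such band has loss at least $k\varepsilon^2$.

Outside that event, every packet shrinkage estimator has total loss at least $\varepsilon^2\sum1_{\mathcal E_A}$, the sum being over marked nodes. Taking expectations and using (A.12) proves the lower bound. Since *SplitShrink* is itself a packet shrinkage estimator, both assertions follow. ∎

### Proof of Theorem 4

(a) The operation count in Section 2.2 gives $O(n_1)+N^{1/(4M)+o(1)}=O(n_1)$, and (4) still holds. Property (3) can now fail only for wavelet levels $A=\{a\}$ with $a>L$. The proof of Theorem 1 used (3) only for bands with $m\le\sigma$. So we need only treat these levels, and only when $\sigma\ge M$.

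Since $p\ge2$, we have $s=\sigma$. If $\sigma>M$, Proposition 1(b) and (9) bound their total risk in noise units by

$$cJ+cN\sum_{a>L}2^{-2Ma}=O(N^{1/(2\sigma_1+1)})=O(N^{1/(2\sigma+1)}).$$

If $\sigma=M$, there is an extra factor $J^2$, which is absorbed because $\sigma<\sigma_1$.

(b) For $f(t)=\cos2\pi t$, formula (A.3) gives $\theta_k^{A,j}=2^{-j/2}V\cos(2\pi k2^{-j}+\phi)$ for some phase $\phi$. For large $j$, Lemma 2 gives $V\ge c^{|A|+1}2^{-S(A)}$. The energy in the node is $V^2/2$, and any quarter of the coordinates carries at most $V^2/4$. So any set $E$ containing at least three quarters of the coordinates satisfies

$$U(\theta_E)\ge\tfrac14\min(V^2,2^j\varepsilon^2).\tag{A.13}$$

We may assume that $n\le N/16$. Take $A=\{j+1\}$, with $j$ the least integer such that $2^j\ge4\max(n,N^{1/(2M+1)})$. At least three quarters of this wavelet level belongs to the new basis. By Lemma 3 and (A.13), the risk is at least $c\min(n^{-2M},N^{-2M/(2M+1)})$. Since $\sigma_1>M$, the assumed risk bound forces $n\ge cn_1$. ∎

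### Proof of Theorem 5

(a) There are $O(J^r)$ bands, and those of length at least two have $m=rM>\sigma$. The proof of Theorem 1 applies, since it does not use (3) for such bands. For the lower bound, apply Lemma 3 and (A.13) to the band with $A=\{j+1,\ldots,j+r\}$ and $2^j\asymp N^{1/(2rM+1)}$.

(b) Fix an integer $b\ge1$. We first show that $\mathcal A$ contains every set of diameter at most $b$ whose minimum is large enough.

Suppose not. By deleting smallest elements, we find sets $A\notin\mathcal A$ of diameter at most $b$, with $A\setminus\{\min A\}\in\mathcal A$ and with $j=\min A-1$ arbitrarily large. Take $J=j+2S(A)$, which is at most $(2b+4)j$ for large $j$. Then $(A,j)$ is a band. By Lemma 3 and (A.13), every shrinkage estimator has risk at $\cos2\pi t$ of at least

$$c_b2^j/N\ge c_bN^{-1+1/(2b+4)}.$$

This contradicts the hypothesis.

Now take a smooth $\varphi$ with support in $(0,\frac12)$ and integral one. For iid random signs $\xi_k$ and an integer $n$ to be chosen, put

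$$f(t)=\varepsilon\,2^{(n+b)/2}\sum_{0\le k<2^{n-b}}\xi_k\,\varphi(2^nt-2^bk).$$

The bumps have disjoint supports. The Besov norm is at most

$$c\,2^{n\sigma}\|f\|_p\le c\,\varepsilon\,2^{n(\sigma+1/2)}2^{-b(1/p-1/2)}.$$

We can therefore keep $f$ in $B^\sigma_{p,q}(C)$ while taking

$$2^n\asymp\big(N2^{b(2/p-1)}\big)^{1/(2\sigma+1)},$$

with constants independent of $b$. Both $n$ and $J-n$ tend to infinity.

At the wavelet level $(\{n+1\},n)$, the coefficient in position $2^bk$ is $\xi_k2^{b/2}\varepsilon'$, where $\varepsilon'\sim\varepsilon$ does not depend on $k$. All other coefficients at this level vanish. By the first part of the proof, the level is split completely through $b$ more stages. Each of the $2^b$ resulting nodes has coefficient vector $(\xi_k\varepsilon')_k$.

Whatever splits follow, each of the $2^n$ final coefficients below this level is a linear combination of the signs with variance $\varepsilon'^2$. Its fourth moment is at most $3\varepsilon'^4$, so the Paley–Zygmund inequality gives $E\min(\theta_k^2,\varepsilon^2)\ge c\varepsilon^2$. By Lemma 3, the risk averaged over the signs is at least $c2^n/N$. Therefore

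$$\liminf_{N\to\infty}N^{2\sigma/(2\sigma+1)}\sup_{B^\sigma_{p,q}(C)}R(\hat{\mathbf f},\mathbf f)\ge c\,2^{b(2/p-1)/(2\sigma+1)},$$

with $c$ independent of $b$. Let $b\to\infty$. ∎
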